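\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Characterizing When Attention Can Represent\\ the Gaussian Process Posterior Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do error bars have a representer theorem? The posterior mean of a Gaussian process is a sum of one term per context point, so a Transformer Neural Process can read it out with one cross-attention channel. The posterior variance has a term for every pair of points. We determine all real-analytic stationary kernels for which it can nevertheless be written with a bounded number of fixed functions per point. They form three families: rational, trigonometric and elliptic. On the line they include the Cauchy, sinc and hyperbolic secant kernels, but not the RBF kernel. In two or more dimensions they include no kernel that decays at infinity. A Mat\'ern kernel has the property only on the line and at half-integer smoothness. For the RBF kernel, the obstruction persists with any continuously differentiable encoder and any decoder. Dot-product cross-attention with ReLU query networks needs between $n/4$ and $\lceil n/2\rceil$ channels to represent the variance on $n$ points exactly. A smooth transformer whose context tokens do not see the target needs depth times width $\Omega(n^{1/4})$.
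\end{abstract}

\section{Introduction}

A Neural Process (NP) maps a context set and a target location to a predictive mean and variance \citep{garnelo2018}. Attentive NPs \citep{kim2019}, Transformer NPs (TNPs) \citep{nguyen2022} and prior-fitted networks \citep{muller2022} do this in two stages. The context is encoded into tokens without reference to the target. The target then reads those tokens by cross-attention.

\citet{young2026capacity} compares NP architectures using the Gaussian process (GP) posterior mean as a test case. In his TNP construction, self-attention solves a linear system, each token stores one coordinate of the solution, and cross-attention forms a kernel-weighted sum. The last step works because of the representer theorem. The variance is a quadratic form in the kernel vector, and there is no evident way to share its $n(n+1)/2$ terms among $n$ tokens, even when the linear algebra is free.

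We therefore ask: \emph{when can cross-attention of fixed width read out the posterior variance?}

The answer depends on the kernel, and not in the way that smoothness or conditioning would suggest. For position-based attention with a linear decoder, we give a complete classification of analytic stationary kernels (Theorem~\ref{thm:class}) and of Mat\'ern kernels (Theorem~\ref{thm:matern}). Three heads suffice for the Cauchy kernel on any number of distinct points of the line. No finite number suffices for the RBF kernel, even on two points. We then let keys and values depend on the whole context and allow an arbitrary decoder. The RBF variance now has width $\Theta(n)$, while the mean has width one (Theorem~\ref{thm:linear}). A polynomial lower bound remains when the target reads the context through many layers with arbitrary smooth scores (Theorem~\ref{thm:deep}).

\section{Related Work}

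The closest work is \citet{young2026capacity}, which gives a TNP construction of width $O(n)$ for the GP mean and no width lower bound for TNPs. Its covariance result bounds the rank of the joint covariance of a latent NP, and says nothing against a single marginal variance. \citet{young2026costs} bounds from above the variance error of mean-pooled latent NPs. \citet{kang2026} approximate both GP moments with a transformer whose width is independent of $n$. Their first layer passes the target to the context tokens, so the context must be processed again for each target. We study the usual arrangement, in which one encoding serves all targets. Our proofs do not depend on these papers.

The representer theorem for the mean goes back to \citet{kimeldorf1970}. Its Bayesian counterparts keep the variance as a quadratic form in the kernel vector \citep{csato2002,lee2026}, and fast variance methods approximate that form by one of low rank \citep{pleiss2018}. Exact shortcuts are known for half-integer Mat\'ern kernels on the line \citep{hartikainen2010,chen2022}; the positive half of Theorem~\ref{thm:matern} reflects this known structure. We know of no earlier classification of the kernels for which the double sum reduces to a single sum.

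Width lower bounds for set functions have been obtained from Borsuk--Ulam collisions \citep{wagstaff2022,syed2026} and from communication complexity \citep{sanford2023}. Those arguments exploit limits on how the inputs interact. Here every token may depend on the entire context, and the target is a single real number. We use the transcendence of the kernel instead, adapting the differential-forms method of \citet{ax1971} and \citet{rosenlicht1976}. Our multi-layer bound also draws on the Hessian rank method of \citet{abelson1980} and on the idea of matrix rigidity \citep{valiant1977}.

Rational, trigonometric and elliptic solutions are familiar from functional equations of addition type \citep{bruschi1990,braden1997}; see also \citet{buchstaber1996}. The condition we solve has a different form and an unspecified number of terms. Our proof passes from an addition theorem to an algebraic group, a classical route due to Weierstrass, Painlev\'e and \citet{weil1955}. The new steps are to extract an addition theorem from the variance and to show that the poles on the group must be parallel.

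\section{Preliminaries}

A stationary kernel is a continuous, even, positive semidefinite function $k:\R^D\to\R$ with $k(0)>0$. Write $k_a(x)=k(x-a)$, and fix a noise variance $\eta>0$. For a context $C=\{(x_i,y_i)\}_{i=1}^n$, put $\bK=[k(x_i-x_j)]$ and $A=(\bK+\eta\bI)^{-1}$. The GP posterior at $x$ has mean $\mu(x|C)$ and variance $k(0)-V(x|C)$, where
\[
\mu(x|C)=\sum_{i}(Ay)_i\,k_{x_i}(x),\qquad
V(x|C)=\sum_{i,j}A_{ij}\,k_{x_i}(x)k_{x_j}(x).
\]
Representing the variance is the same as representing $V$. We consider three kinds of readout. In each, the encoder sees the whole context but not $x$.

\paragraph{Position-based linear readout.}
The weights depend on positions only, and the decoder adds the heads:
\begin{equation}\label{eq:position}
\sum_{l=1}^{H}\sum_{i=1}^n v_{li}(C)\,\psi_l(x,x_i).
\end{equation}
The mean has this form with $H=1$ for every kernel.

\paragraph{Dot-product readout.}
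There are $n$ context tokens and one sink token, indexed by $0$. The output is $g(x,r_1,\dots,r_d)$, with \emph{channels}
\begin{equation}\label{eq:dot}
r_a=\sum_{i=0}^n v_{ai}(C)\exp\bigl(q_a(x)^\top\kappa_{ai}(C)\bigr),\qquad a=1,\dots,d.
\end{equation}
The keys $\kappa_{ai}$ may have any finite dimension, and the decoder $g$ is an arbitrary function. A softmax head with value dimension $w$ uses $w+1$ channels, one of them for its denominator.

\paragraph{Multi-layer readout.}
The encoder produces $h_0(C),\dots,h_n(C)\in\R^m$. The output is again $g(x,r_1,\dots,r_d)$, but each channel may use the earlier ones:
\begin{equation}\label{eq:deep}
r_a=\sum_{i=0}^n\phi_{ai}\bigl(x,r_1,\dots,r_{a-1},h_i(C)\bigr).
\end{equation}
This covers a transformer with $L$ layers of width $w$ whose context tokens do not attend to the target. Let $h_i$ list the states of token $i$ that enter the $L$ layers. Let the channels be the numerators and denominators of the target's attention heads, with any attention of the target to itself placed in the term $i=0$. Then $m\le Lw$ and $d\le 2Lw$.

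\section{Kernels with a Variance Representer}

\begin{definition}[Variance Representer]
A kernel has a \emph{variance representer} if there are finitely many functions $\psi_1,\dots,\psi_H:\R^D\times\R^D\to\R$ such that $V(\cdot|C)$ has the form \eqref{eq:position} for every context $C$. No regularity is required of $\psi_l$ or $v_{li}$.
\end{definition}

\begin{example}[Cauchy Kernel]\label{ex:cauchy}
Let $k(x)=1/(1+x^2)$ on $\R$, and put $\tilde k_a(x)=(x-a)k_a(x)$. For $\delta=b-a\neq0$, clearing denominators gives
\[
(4+\delta^2)\,k_ak_b=k_a+k_b+\frac{2}{\delta}\,(\tilde k_a-\tilde k_b).
\]
So for distinct locations, with $\delta_{ij}=x_j-x_i$,
\[
V(\cdot|C)=\sum_{i}\Bigl[A_{ii}\,k_{x_i}^2
+\Bigl(\sum_{j\ne i}\frac{2A_{ij}}{4+\delta_{ij}^2}\Bigr)k_{x_i}
+\Bigl(\sum_{j\ne i}\frac{4A_{ij}}{\delta_{ij}(4+\delta_{ij}^2)}\Bigr)\tilde k_{x_i}\Bigr].
\]
Three numbers per token determine the variance at every target, although the kernel has infinite rank.
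\end{example}

Our first theorem says that, for analytic kernels, every representer comes from partial fractions on a curve of genus zero or one. An \emph{exponential polynomial} is a finite sum of terms $P(x)e^{\lambda^\top x}$, with $P$ a complex polynomial and $\lambda\in\C^D$.

\begin{theorem}[Classification of Analytic Kernels]\label{thm:class}
A real-analytic stationary kernel on $\R^D$ has a variance representer if and only if, for some nonzero complex linear form $\ell=\ell(x)$, it is the restriction of a meromorphic function of one of the following types.
\begin{enumerate}
\item[(a)] \textbf{Rational:} $p(x)/Q(\ell)$.
\item[(b)] \textbf{Trigonometric:} $p(x)/Q(e^{\ell})$.
\item[(c)] \textbf{Elliptic:} a finite sum $\displaystyle\sum_j p_j(x)\,\zeta(\ell)^{m_j}\,\frac{\sigma(\ell+c_j)}{\sigma(\ell)}\,R_j(\ell)$.
\end{enumerate}
Here $p,p_j$ are exponential polynomials, $Q$ is a nonzero polynomial, $m_j\ge0$ are integers and $c_j\in\C$. The functions $\zeta,\sigma$ are the Weierstrass functions of a lattice $\Lambda$, and the $R_j$ are elliptic for $\Lambda$.
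\end{theorem}

\begin{proof}[Proof sketch]
A representer forces linear relations among the products $k_{a_i}k_{b_j}$. Solving a relation for one translate gives a rational addition theorem, so $k$ comes from a rational function on an algebraic group. If generic translates of its polar set met, each product would have a singularity that no other product could cancel. The poles are therefore cosets of one subgroup of codimension one. The three types correspond to the three possible quotients. The converse follows from Riemann--Roch. Appendix~\ref{app:class} has the proofs for this section.
\end{proof}

On the line, $\sin(x)/x$ is of type (a), the kernels $1/\cosh x$ and $1/(2-\cos x)$ are of type (b), and Jacobi's $\mathrm{dn}$ is of type (c). The rational quadratic kernel $(1+x^2)^{-\alpha}$, $\alpha>0$, has a representer exactly when $\alpha$ is an integer, since otherwise it is not meromorphic.

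\begin{corollary}[Kernels without a Representer]\label{cor:none}
The RBF kernel has no variance representer in any dimension. For $D\ge2$, no real-analytic stationary kernel that tends to zero at infinity has one.
\end{corollary}

\begin{theorem}[Classification of Mat\'ern Kernels]\label{thm:matern}
The Mat\'ern kernel of smoothness $\nu>0$ on $\R^D$ has a variance representer if and only if $D=1$ and $\nu\in\{\frac12,\frac32,\dots\}$. In that case $H=12\nu$ suffices.
\end{theorem}

\section{Width Lower Bounds for the RBF Kernel}

A TNP can do more than \eqref{eq:position}: it can move its keys, and its decoder can multiply channels or apply any other function to them. We now measure how much this helps for $k(x)=e^{-x^2/2}$ on the line. A readout in higher dimension restricts to one on a line.

The lower bounds need exactness only on a small open set. We say that a readout \emph{represents $V$ locally} if, for some fixed labels, its output equals $V$ for all targets in an open interval $J$ and all locations $X=(x_1,\dots,x_n)$ in a nonempty open set $U\subset\R^n$. All components may depend on $n$, and the encoder need not be permutation equivariant.

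\subsection{One Cross-Attention Layer}

\begin{theorem}[The Variance Has Linear Width]\label{thm:linear}
Consider dot-product readouts whose query maps are affine on $J$ and whose keys and values are $C^1$ on $U$.
\begin{enumerate}
\item[(a)] One channel suffices for the mean, and $\lceil n/2\rceil$ channels suffice for $V$, on all contexts of size $n$ and all targets.
\item[(b)] Every such readout that represents $V$ locally has $d\ge n/4$.
\end{enumerate}
\end{theorem}

A ReLU query network of any size is affine on a subinterval of $J$. An encoder built from softmax and ReLU layers, of any depth and width, is smooth on an open subset of $U$. Part (b) therefore applies to these networks.

\begin{proof}[Proof sketch]
The function $e^{x^2}V$ is a sum of $n(n+1)/2$ exponentials in $x$, and a channel holds $n+1$ of them. For (b), the coefficients of this sum are algebraically independent, while the channels have only $(n+1)d$ values. This alone proves nothing, since $g$ and the keys could supply further transcendental quantities. The main step shows that they supply at most $d(2d+1)$. See Appendix~\ref{app:linear}.
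\end{proof}

\begin{corollary}[One Softmax Head]\label{cor:head}
Under the same hypotheses, a single softmax head represents the mean with value dimension $2$. The least value dimension for the variance lies between $n/4-1$ and $n+1$.
\end{corollary}

\subsection{Many Layers and Arbitrary Scores}

\begin{theorem}[Multi-Layer Lower Bound]\label{thm:deep}
There is an absolute constant $c>0$ with the following property. Suppose a multi-layer readout represents $V$ locally, the $h_i$ are $C^2$ on $U$, and the $\phi_{ai}$ are $C^2$ near the arguments that occur. Then
\[
d^2(m^2+d)\ge c\,n.
\]
In particular, such a transformer with $L$ layers of width $w$ has $Lw=\Omega(n^{1/4})$.
\end{theorem}

\begin{proof}[Proof sketch]
As the target varies, the Hessian of the output in $X$ stays within rank $2d$ of a fixed linear space of dimension $O(nm^2)$. For the Hessian of $V$, we show that such a space must have dimension $\Omega(n^2/d^2)-O(nd)$. See Appendix~\ref{app:deep}.
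\end{proof}

\section{Discussion}

Table~\ref{tab:summary} collects the results. The mean is hard to encode and easy to read. The variance can be hard to read however well the context has been encoded.

\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Readout} & \textbf{Kernel} & \textbf{Mean} & \textbf{Variance}\\
\midrule
Position-based, linear & rational, trigonometric, elliptic & $H=1$ & $H=O(1)$\\
 & half-integer Mat\'ern, $D=1$ & $H=1$ & $H=O(1)$\\
 & all other analytic or Mat\'ern & $H=1$ & impossible\\
Dot-product, ReLU queries & RBF & $d=1$ & $n/4\le d\le\lceil n/2\rceil$\\
Multi-layer, smooth & RBF & $d,m=O(1)$ & $d^2(m^2+d)=\Omega(n)$\\
\bottomrule
\end{tabular}
\caption{Size of the smallest exact readout for contexts of size $n$.}
\label{tab:summary}
\end{table}

These statements concern exact representation. They give no error floor for approximation, and the upper bounds take the encoder as given. The classification assumes the readout \eqref{eq:position}, while the bounds for nonlinear decoders are proved only for the RBF kernel. We do not know whether every analytic kernel outside Theorem~\ref{thm:class} needs growing width with a nonlinear decoder. The best constant in Theorem~\ref{thm:linear} and the best exponent in Theorem~\ref{thm:deep} are also open.

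The positive results apply outside NPs. For a kernel with a representer, the exact variance at a new target takes $O(n)$ function evaluations after preprocessing, in place of the usual $O(n^2)$ operations. Example~\ref{ex:cauchy} shows that the coefficients can be large when locations nearly coincide, so numerical stability would need separate study.

\begin{thebibliography}{99}\small
\bibitem[Abelson(1980)]{abelson1980} H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 27, 1980.
\bibitem[Anselone and Korevaar(1964)]{anselone1964} P.~M. Anselone and J.~Korevaar. Translation invariant subspaces of finite dimension. \emph{Proc. Amer. Math. Soc.}, 15, 1964.
\bibitem[Ax(1971)]{ax1971} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93, 1971.
\bibitem[Braden and Buchstaber(1997)]{braden1997} H.~W. Braden and V.~M. Buchstaber. The general analytic solution of a functional equation of addition type. \emph{SIAM J. Math. Anal.}, 28, 1997.
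\bibitem[Brion(2017)]{brion2017} M.~Brion. Some structure theorems for algebraic groups. \emph{Proc. Sympos. Pure Math.}, 94, 2017.
\bibitem[Bruschi and Calogero(1990)]{bruschi1990} M.~Bruschi and F.~Calogero. General analytic solution of certain functional equations of addition type. \emph{SIAM J. Math. Anal.}, 21, 1990.
\bibitem[Buchstaber and Krichever(1996)]{buchstaber1996} V.~Buchstaber and I.~Krichever. Multidimensional vector addition theorems and the Riemann theta functions. \emph{IMRN}, 1996(10).
\bibitem[Chen et~al.(2022)]{chen2022} H.~Chen, L.~Ding and R.~Tuo. Kernel packet: An exact and scalable algorithm for Gaussian process regression with Mat\'ern correlations. \emph{JMLR}, 23, 2022.
\bibitem[Csat\'o and Opper(2002)]{csato2002} L.~Csat\'o and M.~Opper. Sparse on-line Gaussian processes. \emph{Neural Computation}, 14, 2002.
\bibitem[Garnelo et~al.(2018)]{garnelo2018} M.~Garnelo et al. Conditional neural processes. \emph{ICML}, 2018.
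\bibitem[Hartikainen and S\"arkk\"a(2010)]{hartikainen2010} J.~Hartikainen and S.~S\"arkk\"a. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. \emph{IEEE MLSP}, 2010.
\bibitem[Kang et~al.(2026)]{kang2026} G.~Kang, C.~J. Lee and X.~Cheng. Transformers can learn posterior predictive distributions in-context. arXiv:2605.26713, 2026.
\bibitem[Kim et~al.(2019)]{kim2019} H.~Kim et al. Attentive neural processes. \emph{ICLR}, 2019.
\bibitem[Kimeldorf and Wahba(1970)]{kimeldorf1970} G.~Kimeldorf and G.~Wahba. A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem[Lee et~al.(2026)]{lee2026} J.~Lee, K.~Lee, J.~Oh and S.~Kim. The Bayesian representer theorem and its characterization. arXiv:2612.00717, 2026.
\bibitem[M\"uller et~al.(2022)]{muller2022} S.~M\"uller et al. Transformers can do Bayesian inference. \emph{ICLR}, 2022.
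\bibitem[Nguyen and Grover(2022)]{nguyen2022} T.~Nguyen and A.~Grover. Transformer neural processes: Uncertainty-aware meta learning via sequence modeling. \emph{ICML}, 2022.
\bibitem[Pleiss et~al.(2018)]{pleiss2018} G.~Pleiss, J.~Gardner, K.~Weinberger and A.~G. Wilson. Constant-time predictive distributions for Gaussian processes. \emph{ICML}, 2018.
\bibitem[Rosenlicht(1976)]{rosenlicht1976} M.~Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific J. Math.}, 65, 1976.
\bibitem[Sanford et~al.(2023)]{sanford2023} C.~Sanford, D.~Hsu and M.~Telgarsky. Representational strengths and limitations of transformers. \emph{NeurIPS}, 2023.
\bibitem[Syed et~al.(2026)]{syed2026} A.~Syed, A.~Nambiar and J.~W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
\bibitem[Valiant(1977)]{valiant1977} L.~G. Valiant. Graph-theoretic arguments in low-level complexity. \emph{MFCS}, 1977.
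\bibitem[Wagstaff et~al.(2022)]{wagstaff2022} E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, M.~A. Osborne and I.~Posner. Universal approximation of functions on sets. \emph{JMLR}, 23, 2022.
\bibitem[Weil(1955)]{weil1955} A.~Weil. On algebraic groups of transformations. \emph{Amer. J. Math.}, 77, 1955.
\bibitem[Young(2026a)]{young2026capacity} R.~Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.
\bibitem[Young(2026b)]{young2026costs} R.~Young. Three costs of amortizing Gaussian process inference with neural processes. arXiv:2605.21798, 2026.
\end{thebibliography}

\appendix

\section{Classification Proofs}\label{app:class}

\subsection{Reduction to Products of Translates}

\begin{lemma}[Products]\label{lem:products}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose there are spaces $W_a$ of real functions, each of dimension at most $H$, with $k_ak_b\in W_a+W_b$ for all $a,b$. Then $k$ has a variance representer with $H$ heads.
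\item[(ii)] Suppose $k$ has a variance representer and is nonzero on a dense set. Then for some $N$ the products $k_{a_i}k_{b_j}$, $1\le i,j\le N$, are linearly dependent for every choice of the $a_i$ and $b_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), choose functions $\psi_l(\cdot,a)$ that span $W_a$.

For (ii), let $W_a$ be spanned by $k_a^2$ and the $\psi_l(\cdot,a)$. On a context with locations $a,b$ we have $V=A_{11}k_a^2+A_{22}k_b^2+2A_{12}k_ak_b$, and $A_{12}\ne0$ when $k(a-b)\ne0$. In that case $k_ak_b\in W_a+W_b$. So for a dense set of tuples, the $N^2$ products lie in a space of dimension at most $2N(H+1)$. They are dependent if $N>2H+2$. Dependence means that all evaluation determinants vanish, so it extends to every tuple by continuity.
\end{proof}

\subsection{Analytic Kernels}

We use three published facts.
\begin{itemize}
\item A finite-dimensional translation-invariant space of continuous functions on $\R^D$ consists of exponential polynomials \citep{anselone1964}.
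\item Let $Y$ be an irreducible complex variety with an associative rational product, such that $(y,y')\mapsto(y,yy')$ and $(y,y')\mapsto(yy',y')$ are birational. Then $Y$ is birational to a connected algebraic group, compatibly with the products \citep{weil1955}.
\item If an algebraic group acts on a variety, the translates of a regular function span a finite-dimensional space \citep[\S2.3]{brion2017}. We call this \emph{local finiteness}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:class} (necessity)]
If the translates of $k$ span a finite-dimensional space, then $k$ is of type (a) with $Q=1$. Assume they do not, and take $N$ from Lemma~\ref{lem:products}.

\textit{Step 1: An addition theorem.}
Choose $b_1,\dots,b_N$ so that the $k_{b_j}$ are linearly independent. Choose $a_1,\dots,a_M$, with $M$ maximal, so that the products $k_{a_i}k_{b_j}$ are independent. Then $M<N$. By maximality, for every $a$ there is a relation
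\begin{equation}\label{eq:add}
k(x-a)\sum_j c_j\,k_{b_j}(x)=\sum_{i,j}c_{ij}\,k_{a_i}(x)k_{b_j}(x)\qquad(x\in\R^D),
\end{equation}
and in any nontrivial such relation some $c_j$ is nonzero.

Let $E$ be the field generated over $\C$ by all translates of $k$, inside the fraction field of the complex-valued analytic functions on $\R^D$. By \eqref{eq:add}, $E$ is finitely generated. It is invariant under translation and, since $k$ is even, under $x\mapsto-x$.

Regard \eqref{eq:add} as a linear system for $(c_j,c_{ij})$, with one equation for each $x$. As functions of $a$, its coefficients belong to $E$. All its maximal minors vanish, so it has a nonzero solution with entries in $E$. Dividing in \eqref{eq:add} shows that $k(x-a)$ lies in the fraction field of $E\otimes_\C E$, viewed as a field of functions of $(x,a)$. Hence so do $f(x+a)$ and $f(x-a)$ for every $f\in E$.

\textit{Step 2: The group.}
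By Step 1, addition induces a commutative, associative rational product on a variety with function field $E$. Subtraction supplies the birational inverses that Weil's theorem requires. So $E=\C(G)$ for a connected commutative algebraic group $G$, which we write additively.

The coordinates of an affine open subset of $G$ are elements of $E$. They define an analytic map $\iota$ from a dense open subset of $\R^D$ to $G$, with $\iota(x+y)=\iota(x)+\iota(y)$ wherever all three terms are defined. Near any point, the expression $\iota(x+y)-\iota(y)$ with a generic $y$ extends $\iota$ analytically. Thus $\iota$ is an analytic homomorphism on $\R^D$. It is the exponential map of $G$ composed with a linear map, so it extends to a holomorphic homomorphism $\C^D\to G$. The set $\iota(\R^D)$ is Zariski dense, because nonzero elements of $E$ are nonzero functions. Write $k=f\circ\iota$ with $f\in\C(G)$, and put $f_g(z)=f(z-g)$.

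\textit{Step 3: The poles are parallel.}
Since $G$ is smooth, the set $\Pi$ where $f$ is not regular is a finite union of irreducible hypersurfaces. It is nonempty by local finiteness. Let $Z,Z'$ be components of $\Pi$, possibly equal. We claim that $Z-Z'$ is not Zariski dense in $G$.

Suppose it is dense. Fix $i,j\le N$ and consider
\[
Y_{ij}=\{(z,g,g')\in G\times G^N\times G^N:\ z-g_i\in Z,\ z-g'_j\in Z'\}\cong G^{2N-1}\times Z\times Z'.
\]
This variety is irreducible. Its projection to $G^{2N}$ has image $\{g'_j-g_i\in Z-Z'\}$, so it is dominant. On a dense open subset of $Y_{ij}$, the functions $1/f_{g_i}$ and $1/f_{g'_j}$ are regular and zero at $z$, and the other $2N-2$ translates are regular at $z$. The image of this subset contains a dense open subset of $G^{2N}$.

Choose $(g,g')\in\iota(\R^D)^{2N}$ in all $N^2$ of these open sets. Lemma~\ref{lem:products} gives a nontrivial relation $\sum c_{ij}f_{g_i}f_{g'_j}=0$. Divide it by $f_{g_i}f_{g'_j}$ and evaluate at a point $z$ belonging to $(i,j)$ as above. Every other term vanishes, so $c_{ij}=0$. This holds for all $i,j$, a contradiction.

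The closure of $Z-Z'$ is therefore a proper irreducible subvariety. For $z\in Z$ and $z'\in Z'$ it contains the hypersurfaces $Z-z'$ and $z-Z'$, so it equals both. Taking $Z'=Z$ shows that $G_0=Z-z$ is closed under subtraction. Hence $G_0$ is a connected subgroup of codimension one. The identity $z-Z'=Z-z'$ then shows that every component of $\Pi$ is a coset of $G_0$.

\textit{Step 4: Affine quotients.}
Let $\pi:G\to G/G_0$ be the quotient map. The quotient is connected of dimension one, so it is $\C$, $\C^*$ or $\C/\Lambda$. Accordingly, $\pi\circ\iota$ is $\ell$, $e^\ell$ or $\ell\bmod\Lambda$, for a nonzero linear form $\ell$. In the first two cases $Q(\pi)f$ is regular on $G$ for some nonzero polynomial $Q$. By local finiteness its pullback is an exponential polynomial. This gives (a) or (b).

\textit{Step 5: The elliptic quotient.}
The group $G_0$ acts on $G\setminus\Pi$, and $\iota$ maps $\ell^{-1}(\Lambda)$ into $G_0$. So the translates of $k$ by $\ell^{-1}(\Lambda)$ span a finite-dimensional space, with basis $w_j$ say. In complex linear coordinates $(t,x')$ with $t=\ell$, we get $k(t,x'+s)=\sum_j p_j(s)w_j(t,x')$. The $p_j$ are matrix coefficients of a holomorphic representation of $\C^{D-1}$, hence exponential polynomials. Fixing a generic $x'$, it remains to describe a meromorphic function $w(t)$ whose $\Lambda$-translates span a finite-dimensional space. We recall the classical argument.

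Let $\omega_1,\omega_2$ generate $\Lambda$, and put $\delta_j=\zeta(t+\omega_j)-\zeta(t)$. Legendre's relation gives $\omega_1\delta_2\ne\omega_2\delta_1$. We may assume that $w$ lies in a joint generalized eigenspace of the two translations. The function $e^{\lambda t}\sigma(t+c)/\sigma(t)$ has multipliers $e^{\lambda\omega_j+c\delta_j}$, which can be any two nonzero numbers. After dividing by such a function, $w$ is annihilated by powers of both difference operators $\Delta_jw=w(\cdot+\omega_j)-w$.

Choose linear combinations $\xi_1,\xi_2$ of $t$ and $\zeta(t)$ with $\Delta_j\xi_j=1$ and $\Delta_j\xi_i=0$ for $i\neq j$. If all differences of $w$ of order $e+1$ vanish, then those of order $e$ are elliptic. Subtracting $\sum_{i+j=e}\binom{\xi_1}{i}\binom{\xi_2}{j}\Delta_1^i\Delta_2^jw$ lowers $e$. So $w$ is a polynomial in $t$ and $\zeta(t)$ with elliptic coefficients. This gives (c).
\end{proof}

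\begin{proof}[Proof of Theorem~\ref{thm:class} (sufficiency)]
Let $Y$ be the projective line in cases (a) and (b), and $\C/\Lambda$ in case (c). Let $\varpi:\C^D\to Y$ be $\ell$, $e^\ell$ or $\ell\bmod\Lambda$. There are finitely many meromorphic functions $f_l$ such that, for every $a$,
\[
k_a=\sum_l f_l\cdot(R_{l,a}\circ\varpi),
\]
where the $R_{l,a}$ are rational functions on $Y$ of degree bounded independently of $a$. In cases (a) and (b), this holds because the translates of $p$ span a finite-dimensional space. In case (c) we also use that
\[
\zeta(t-s)-\zeta(t)\qquad\text{and}\qquad\frac{\sigma(t-s+c)\,\sigma(t)}{\sigma(t-s)\,\sigma(t+c)}
\]
are elliptic in $t$ of degree at most two.

Let $P_a$ be the sum of the polar divisors of the $R_{l,a}$, and fix a point $o\in Y$. Write $L(P)$ for the space of rational functions with poles bounded by $P$. Since $Y$ has genus at most one, Riemann--Roch gives $\dim L(P)=\deg P+1-\operatorname{genus}(Y)$ whenever $\deg P\ge1$. For $P,P'\ge o$ we have $L(P)\cap L(P')=L(\min(P,P'))$, and counting dimensions gives $L(P)+L(P')=L(\max(P,P'))$. Hence
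\[
R_{l,a}R_{l',b}\in L(P_a+P_b)\subseteq L(2P_a+o)+L(2P_b+o).
\]
So $k_ak_b\in\widetilde W_a+\widetilde W_b$, where $\widetilde W_a=\sum_{l,l'}f_lf_{l'}\cdot\varpi^*L(2P_a+o)$ has bounded dimension.

Fix a linear projection from the meromorphic functions onto those holomorphic near $\R^D$. Apply it, restrict to $\R^D$ and take real parts. This real-linear map fixes every $k_ak_b$, so the images of the $\widetilde W_a$ satisfy Lemma~\ref{lem:products}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:none}]
For the RBF kernel, $k_{a_i}k_{b_j}$ is a nonzero multiple of $e^{-|x|^2}e^{(a_i+b_j)^\top x}$. These functions are independent when the sums $a_i+b_j$ are distinct, so Lemma~\ref{lem:products}(ii) rules out a representer.

Let $D\ge2$ and let $k$ be as in Theorem~\ref{thm:class}. Pick a nonzero $v\in\C^D$ with $\ell(v)=0$. In each type, a nonzero polynomial in the directional derivative $\partial_v$ annihilates $k$. Since $k$ is real, the same holds for $\partial_{\bar v}$. So $\C[\partial_v,\partial_{\bar v}]k$ is finite-dimensional. For a nonzero real vector $e\in\spn\{v,\bar v\}$, the function $t\mapsto k(te)$ is then an exponential polynomial. If it tends to zero as $t\to\pm\infty$, it vanishes identically, contradicting $k(0)>0$.
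\end{proof}

\subsection{Mat\'ern Kernels}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
After scaling, $k(x)=|x|^\nu K_\nu(|x|)$. This function is positive and is analytic away from $0$. Its restriction to any line through $0$ is not analytic at $0$.

Let $D=1$ and let $\nu$ be a half-integer. Then $k(x)=p(|x|)e^{-|x|}$ with $\deg p=\nu-\frac12$. On each interval cut out by $a$ and $b$, the product $k_ak_b$ agrees with an element of
\[
\mathcal E=\spn\{x^je^{cx}:\ 0\le j\le2\nu-1,\ c\in\{-2,0,2\}\}.
\]
Lemma~\ref{lem:products}(i) applies with $W_a=\mathcal E+\mathbf 1_{\{x\ge a\}}\mathcal E$, of dimension $12\nu$.

In the remaining cases, take $2N$ distinct points $a_i,b_j$, with all $a_i$ to the right of all $b_j$ if $D=1$. Suppose $\sum_ik_{a_i}w_i=0$, where $w_i=\sum_jc_{ij}k_{b_j}$. Both $w_i$ and $k_{a_i}w_i$ are analytic near $a_i$. If $w_i$ did not vanish near $a_i$, then along a suitable line $k_{a_i}$ would be a continuous quotient of analytic functions, hence analytic. So $w_i=0$ near $a_i$.

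If $D\ge2$, the complement of the points $b_j$ is connected, so $w_i=0$ everywhere. Non-analyticity at $b_j$ gives $c_{ij}=0$.

If $D=1$, then for $t>0$ we have $k(t)=\alpha(t)+t^{2\nu}\beta(t)$ when $2\nu$ is not an integer, and $k(t)=\alpha(t)+\beta(t)\log t$ when $\nu$ is an integer. Here $\alpha,\beta$ are entire and $\beta\ne0$. Continue the identity $w_i=0$ along a complex loop that winds once around $b_j$ and around no other $b_{j'}$. Only $k_{b_j}$ changes, and it changes by a nonzero function. So again $c_{ij}=0$.

The products are thus independent for every $N$, and Lemma~\ref{lem:products}(ii) completes the proof.
\end{proof}

\section{Linear Width Proofs}\label{app:linear}

\subsection{Setup and Upper Bounds}

For the RBF kernel, put $u_i=e^{x_ix}$ and $B_{ij}=A_{ij}e^{-(x_i^2+x_j^2)/2}$. The decoder knows $x$, so we may replace $V$ by
\begin{equation}\label{eq:F}
F(x,X)=e^{x^2}V=\sum_{i,j}B_{ij}(X)\,e^{(x_i+x_j)x}=u^\top Bu.
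\end{equation}
The matrix $B^{-1}$ has off-diagonal entries $e^{x_ix_j}$ and diagonal entries $(1+\eta)e^{x_i^2}$. Exponentials of distinct quadratic forms are linearly independent, as one sees on a generic line through the origin. Matrix inversion is birational. Hence \emph{the analytic functions $B_{ij}$, $i\le j$, are algebraically independent over $\R$}. Throughout, $\nabla$ denotes the gradient in $X$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a) and Corollary~\ref{cor:head}]
The mean is $e^{-x^2/2}\sum_i\alpha_iu_i$ with $\alpha_i=(Ay)_ie^{-x_i^2/2}$, which takes one channel. The sum \eqref{eq:F} has $n(n+1)/2$ terms with $i\le j$, which fit into $\lceil n/2\rceil$ channels of $n+1$ terms each.

For one softmax head, give the sink score $0$ and value $(1,0)$. Give token $i$ score $x_ix$ and value $(0,w_i)$. Dividing the output by its first coordinate recovers $\sum_iu_iw_i$. For the mean, take $w_i=\alpha_i$. For the variance, take $w_i$ to be the $i$th column of $B^{1/2}$, so that $F=|\sum_iu_iw_i|^2$. The lower bound in the corollary follows from Theorem~\ref{thm:linear}(b).
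\end{proof}

\begin{lemma}[Arbitrary Decoders]\label{lem:decoder}
Let $r:J\times U\to\R^d$ be $C^p$ with $p\ge1$, and let $F=g(x,r)$ for some function $g$. After shrinking $J$ and $U$, for each $x\in J$ the function $F(x,\cdot)$ is locally a $C^p$ function of $r(x,\cdot)$.
\end{lemma}

\begin{proof}
Shrink so that $\nabla r$ has its maximal rank everywhere. Fix $x$, and complete a maximal set of channels with independent gradients to local coordinates on a box. The other channels do not depend on the added coordinates, so neither does $F$.
\end{proof}

\subsection{A Lemma on Derivations}

Let $\Gamma$ be a free abelian group of finite rank, and let $\calF=\R(z^\gamma:\gamma\in\Gamma)$ be the fraction field of its group algebra. An additive map $\lambda:\Gamma\to\R^n$ defines an $\R$-linear derivation $\theta:\calF\to\calF^n$ by $\theta z^\gamma=z^\gamma\lambda(\gamma)$.

We need the following result of \citet{ax1971}, in the form given by \citet[Proposition~4]{rosenlicht1976}. Let $E\subset\calF$ be fields of characteristic zero, let $e_l\in E$ be linearly independent over $\Q$, and let $f_l\in\calF^*$. If $\sum_le_l\,df_l/f_l=0$ in the space $\Omega_{\calF/E}$ of K\"ahler differentials, then every $f_l$ is algebraic over $E$.

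\begin{lemma}[Independence of Derivatives]\label{lem:ax}
Let $\Gamma_0$ be a subgroup of $\Gamma$, and put $\calF_0=\R(z^\gamma:\gamma\in\Gamma_0)$. Let $b_1,\dots,b_q\in\calF$ be algebraically independent over $\calF_0$. Let $W\subset\calF^n$ be a subspace, and put $W'=W+\spn\{\theta b_j\}$. Assume that
\begin{enumerate}
\item[(i)] $W$ is spanned by vectors whose entries are algebraic over $\calF_0(b_1,\dots,b_q)$;
\item[(ii)] $\lambda(\gamma)\in W'$ if and only if $\gamma\in\Gamma_0$.
\end{enumerate}
Then $\theta b_1,\dots,\theta b_q$ are linearly independent modulo $W$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of derivations $\xi^\top\theta$, where $\xi\in\calF^n$ annihilates $W'$. Their field of common constants is $E=\{f:\theta f\in W'\}$, which is algebraically closed in $\calF$. It contains $\calF_0$ and the $b_j$. By (ii), $z^\gamma\in E$ only for $\gamma\in\Gamma_0$. By (i), $W$ is spanned by vectors in $E^n$.

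Identify $\Omega_{\calF/\R}$ with $\calF\otimes\Gamma$ by $dz^\gamma/z^\gamma\leftrightarrow\gamma$. Extend $\lambda$ to this space $\calF$-linearly, so that $\lambda(df)=\theta f$. Let $\omega:\Omega_{\calF/\R}\to\Omega_{\calF/E}$ be the natural map. The space $\mathcal N=\lambda^{-1}(W)$ is defined by linear equations over $E$, so it has a basis $c_1,\dots,c_s$ in $E\otimes\Gamma$.

Each $\delta=\xi^\top\theta\in\mathcal D$ acts on $\Omega_{\calF/E}$ by the Lie derivative $L_\delta(f\,dh)=\delta f\,dh+f\,d(\delta h)$. We have $L_\delta(dz^\gamma/z^\gamma)=d(\xi^\top\lambda(\gamma))$. The coefficients of $c_l$ lie in $E$, so
\[
L_\delta\,\omega(c_l)=d\bigl(\xi^\top\lambda(c_l)\bigr)=0.
\]
Therefore the space $\{f\in\calF^s:\sum_lf_l\,\omega(c_l)=0\}$ is stable under applying $\delta$ to all coordinates. Applying $\delta$ to a vector of its reduced echelon basis gives a vector that is zero in all pivot positions, hence zero. So this basis lies in $E^s$, and $\mathcal N\cap\ker\omega$ is spanned by elements of $E\otimes\Gamma$.

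Write such an element as $\sum_le_l\otimes\gamma_l$, where the $e_l$ form a basis of the additive group generated by its coefficients. The cited result gives $z^{\gamma_l}\in E$, so $\gamma_l\in\Gamma_0$. Thus $\mathcal N\cap\ker\omega\subseteq\calF\otimes\Gamma_0$.

Finally, suppose $\sum_jt_j\theta b_j\in W$. Then $\sum_jt_j\,db_j$ lies in $\mathcal N\cap\ker\omega$, so its image in $\Omega_{\calF/\calF_0}$ is zero. Algebraic independence of the $b_j$ gives $t_j=0$ for all $j$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
The queries are affine. Absorbing the constant parts of the scores into the values, we have
\[
r_a=\sum_{i=0}^nv_{ai}(X)\,e^{\gamma_{ai}(X)x},\qquad v_{ai},\gamma_{ai}\in C^1(U).
\]
Shrink $J$ and $U$ as in Lemma~\ref{lem:decoder}.

\textit{Step 1: A generic context.}
Let $\tau(X)$ list all the functions $v_{ai},\gamma_{ai},x_i,B_{ij}$. For each polynomial $P$ over $\Q$, the boundary of the zero set of $P(\tau(X))$ is closed and nowhere dense. By Baire's theorem some $X^*\in U$ avoids all these boundaries. A polynomial relation over $\Q$ that holds at $X^*$ then holds near $X^*$.

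This has two consequences. First, the numbers $B_{ij}(X^*)$, $i\le j$, are algebraically independent over $\Q$. Second, $\tau(X^*)\mapsto\nabla\tau(X^*)$ defines a derivation $\Q(\tau(X^*))\to\R^n$. In characteristic zero it extends to a derivation $\partial:\R\to\R^n$. From now on all functions of $X$ are evaluated at $X^*$. Note that $\partial x_i=e_i$, the $i$th basis vector, so the $x_i$ are linearly independent over $\Q$.

Let $\Gamma\subset\R$ be the group generated by the $\gamma_{ai}$ and the $x_i$, and put $z^\gamma=e^{\gamma x}$. The functions $x^je^{\gamma x}$ are linearly independent on $J$. So the $z^\gamma$ generate the field $\calF$ of the previous subsection, and $x$ is transcendental over $\calF$. Extend $\partial$ to $\calF$ by $\partial z^\gamma=0$, and define $\theta$ using $\lambda(\gamma)=\partial\gamma$. Then $\nabla r_a=(\partial+x\theta)r_a$ and $\nabla F=(\partial+x\theta)F$. By Lemma~\ref{lem:decoder}, appending $\nabla F$ to the $\nabla r_a$ does not raise their rank at any $x\in J$. Comparing minors gives
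\begin{equation}\label{eq:span}
(\partial+x\theta)F\in\spn_{\calF(x)}\{(\partial+x\theta)r_a:\ a\le d\}.
\end{equation}

\textit{Step 2: From functional to algebraic dependence.}
Define
\[
S=\spn_\calF\{\partial r_a,\theta r_a:\ a\le d\},\qquad
\Gamma_0=\{\gamma\in\Gamma:\partial\gamma\in S\},\qquad
\calF_0=\R(z^\gamma:\gamma\in\Gamma_0).
\]
Then $\dim S\le2d$. Since $x$ is transcendental over $\calF$, \eqref{eq:span} gives $\theta F\in S$. We claim that $F$ is algebraic over $\calF_0(r)=\calF_0(r_1,\dots,r_d)$.

Choose a transcendence basis $b_1,\dots,b_p$ of $\calF_0(r)$ over $\calF_0$ from among the channels. Every other channel satisfies a relation $P_a(b_1,\dots,b_p,r_a)=0$, where $P_a$ has coefficients in the group algebra of $\Gamma_0$. Take $P_a$ of minimal degree in its last variable, so that the corresponding partial derivative is nonzero at $(b,r_a)$. Let $w_a\in\calF_0(r)^n$ be obtained by applying $\partial$ to the coefficients of $P_a$ and evaluating at $(b,r_a)$. Applying $\partial$ to the relation shows that $w_a\in S$.

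Let $W\subseteq S$ be the span of the $w_a$ and of $\partial\Gamma_0$. Applying $\partial+x\theta$ to the relation shows that, modulo $W$, the vector $(\partial+x\theta)r_a$ is a combination of the $(\partial+x\theta)b_j$. Put $b_{p+1}=F$. By \eqref{eq:span},
\[
\bigwedge_{j=1}^{p+1}(\partial b_j+x\,\theta b_j)=0\quad\text{in }\textstyle\bigwedge^{p+1}(\calF^n/W)\otimes_\calF\calF(x).
\]
The coefficient of $x^{p+1}$ shows that $\theta b_1,\dots,\theta b_{p+1}$ are dependent modulo $W$.

If the claim were false, $b_1,\dots,b_{p+1}$ would be algebraically independent over $\calF_0$. Hypothesis (i) of Lemma~\ref{lem:ax} holds by construction. Hypothesis (ii) holds because $\partial\Gamma_0\subseteq W'\subseteq S$. The lemma would then contradict the dependence just found. This proves the claim.

\textit{Step 3: A small space of quadratic forms.}
Let $\calQ$ be the real vector space of symmetric matrices $M$ for which $u^\top Mu$ is algebraic over $\calF_0(r)$. By Step 2, $B\in\calQ$.

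The derivation $\theta$ maps $\calF_0(r)$ into $S$, and hence also maps every element algebraic over it into $S$. So $\theta(u^\top Mu)=2\diag(u)Mu\in S$ for all $M\in\calQ$. The $u_i$ are algebraically independent. It follows that the polynomial map
\[
\Phi:\R^n\to\calQ^*,\qquad\Phi(t)(M)=t^\top Mt,
\]
has maximal rank $s\le2d$.

Take a point $t_0$ of rank $s$ with $\Phi(t_0)\ne0$. Since $d\Phi(t_0)t_0=2\Phi(t_0)\ne0$, some complement $T$ of $\ker d\Phi(t_0)$ contains $t_0$. By the constant rank theorem, $\Phi(T)$ contains the image of a neighborhood of $t_0$. A form in $\calQ$ that vanishes on $T$ therefore vanishes on an open set, and is zero. As $\dim T=s$,
\[
\dim\calQ\le s(s+1)/2\le d(2d+1).
\]

\textit{Step 4: Counting transcendentals.}
Let $\gamma_1,\dots,\gamma_e$ be a basis of $\Gamma_0$. By the Jacobian criterion, $M\in\calQ$ if and only if
\[
d(u^\top Mu)\wedge db_1\wedge\dots\wedge db_p\wedge dz^{\gamma_1}\wedge\dots\wedge dz^{\gamma_e}=0
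\]
in the exterior algebra of $\Omega_{\calF/\R}$. Expanded in monomials, this is a linear system for $M$ with coefficients in the field $\Q(v)$ generated by the $(n+1)d$ numbers $v_{ai}$. So $\calQ$ has a basis with entries in $\Q(v)$. The entries of $B$ thus lie in a field generated over $\Q$ by $(n+1)d+\dim\calQ$ numbers. By Step 1,
\[
\frac{n(n+1)}2\le(n+1)d+d(2d+1).
\]
If $d<n/4$, the right side is less than $3n^2/8+n/2$, a contradiction.
\end{proof}

\section{Multi-Layer Lower Bound Proofs}\label{app:deep}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $t\ge1$ and $T=4t$. Let $N,M$ be multiples of $T$, and let $B\in\C^{N\times M}$ have all its $T\times T$ minors nonzero. Let $W\subset\C^N$ be a subspace of dimension at most $N/4$. Suppose that a subspace $\calL\subset\C^{N\times M}$ and matrices $P_i\in\C^{N\times t}$, $Q_j\in\C^{M\times t}$ satisfy
\[
B_{ij}\,e_ie_j^\top-P_iQ_j^\top\in\calL+W\otimes\C^M\qquad(i\le N,\ j\le M).
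\]
Then $\dim\calL\ge NM/(8t)$.
\end{lemma}

\begin{proof}
Partition the rows and the columns into blocks of size $T$. Let $\rho$ be a permutation of the rows that is a $T$-cycle on each block. Stack the relations for $(\rho i,j),\dots,(\rho^Ti,j)$ vertically. This gives
\[
y_{ij}\,e_j^\top-\widehat P_iQ_j^\top\in\calL^{\oplus T}+W^{\oplus T}\otimes\C^M,\qquad
y_{ij}=\bigl(B_{\rho^si,j}\,e_{\rho^si}\bigr)_{s=1}^T\in\C^{TN},
\]
where $\widehat P_i\in\C^{TN\times t}$ does not depend on $j$. Let $\widehat W$ be spanned by $W^{\oplus T}$ and the columns of all the $\widehat P_i$. Then $\dim\widehat W\le TN/4+Nt=TN/2$.

Let $Y_j$ be the image of $\spn_i\{y_{ij}\}$ in $\C^{TN}/\widehat W$. Modulo $\widehat W\otimes\C^M$, the space $\calL^{\oplus T}$ contains $\bigoplus_jY_j\otimes e_j$. Hence $T\dim\calL\ge\sum_j\dim Y_j$.

Fix a block of columns. The $TN$ vectors $y_{ij}$ with $j$ in this block form a basis of $\C^{TN}$. Indeed, vectors with different $i$ have disjoint supports, and for fixed $i$ their entries form a $T\times T$ submatrix of $B$. So each of the $M/T$ blocks contributes at least $TN/2$ to $\sum_j\dim Y_j$. Therefore $T\dim\calL\ge MN/2$.
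\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Since $V$ depends on $X$, we have $d\ge1$. Put $t=6d$. We may assume $n\ge256t^2$, as otherwise the bound is immediate. Choose disjoint sets $I,I'\subset\{1,\dots,n\}$ whose sizes $N,M$ are multiples of $4t$, with
\[
n/4\le N\le n/2,\qquad n/(64t)\le M\le n/(32t).
\]
Shrink $J$ and $U$ as in Lemma~\ref{lem:decoder}. Fix $X^*\in U$ whose coordinates are linearly independent over $\Q$ and at which all minors of $B_{I\times I'}$ are nonzero. This is possible because the entries of $B$ are algebraically independent analytic functions.

\textit{Step 1: The Hessian of a readout.}
Let $\calL_0$ be spanned by the following matrices at $X^*$:
\[
\nabla^2h_{ip},\qquad\nabla h_{ip}\nabla h_{iq}^\top+\nabla h_{iq}\nabla h_{ip}^\top\qquad(0\le i\le n,\ 1\le p\le q\le m).
\]
It does not depend on $x$, and $\dim\calL_0\le(n+1)m(m+3)/2$. Let $\mathcal R_x$ be the linear space of matrices $\sum_a(\nabla r_a\,w_a^\top+w'_a\nabla r_a^\top)$ with $w_a,w'_a\in\R^n$. Its elements have rank at most $2d$. The chain rule in \eqref{eq:deep} and induction on $a$ give $\nabla^2r_a\in\calL_0+\mathcal R_x$. By Lemma~\ref{lem:decoder}, also $\nabla^2F\in\calL_0+\mathcal R_x$ for every $x\in J$.

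\textit{Step 2: Freeing the exponentials.}
By \eqref{eq:F}, the $I\times I'$ block of $\nabla^2F$ at $X^*$ is a matrix polynomial $\mathsf H(x,u)$ of degree two in $x$. Its coefficient of $x^2$ is $2\mathsf B(u)$, where $\mathsf B(u)=[B_{ij}u_iu_j]_{i\in I,j\in I'}$. Let $\calL_1$ be the complex span of the $I\times I'$ blocks of $\calL_0$.

Consider the set of $(x,u)\in\C^{n+1}$ for which $\mathsf H(x,u)$ is the sum of an element of $\calL_1$ and a matrix of rank at most $2d$. It is constructible by Chevalley's theorem. It contains the curve $(x,e^{x_1x},\dots,e^{x_nx})$, $x\in J$, which is Zariski dense. So it contains a nonempty Zariski open set. Now
\[
\mathsf H(x+1,u)-2\mathsf H(x,u)+\mathsf H(x-1,u)=4\mathsf B(u).
\]
Hence, for generic $u\in\C^n$, the matrix $\mathsf B(u)$ is within rank $t=6d$ of $\calL_1$.

\textit{Step 3: Differentiating in $u$.}
The variety $\{(u,P,Q):\mathsf B(u)-PQ^\top\in\calL_1\}$, with $P\in\C^{N\times t}$ and $Q\in\C^{M\times t}$, thus dominates $\C^n$. By generic smoothness it has a local holomorphic section $P(u),Q(u)$. Apply $\partial^2/\partial u_i\partial u_j$ at one point of its domain, for $i\in I$ and $j\in I'$. With subscripts on $P,Q$ denoting derivatives,
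\[
B_{ij}\,e_ie_j^\top-P_iQ_j^\top-P_jQ_i^\top-PQ_{ij}^\top-P_{ij}Q^\top\in\calL_1.
\]
Let $W$ be spanned by the columns of $P$ and of the $P_j$, $j\in I'$. Then $\dim W\le t(M+1)\le n/16\le N/4$. Let $\calL=\calL_1+\{YQ^\top:Y\in\C^{N\times t}\}$. The last three terms of the display lie in $\calL+W\otimes\C^M$, so Lemma~\ref{lem:rigid} applies. It gives
\[
\frac{(n+1)m(m+3)}2+nt\ \ge\ \dim\calL\ \ge\ \frac{NM}{8t}\ \ge\ \frac{n^2}{2048\,t^2}.
\]
Since $t=6d$, we obtain $d^2(m^2+d)\ge cn$ for an absolute constant $c>0$.
\end{proof}

\end{document}
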